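\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{method}{Algorithm}

\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dprod}[1]{\langle #1\rangle}

\title{A Short Convergence Proof for the Online Feasible Point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the online feasible point method of Sachs, Hadiji, van Erven and
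Staudigl for repeated games with shared constraints. Their main theorem bounds
the distance of every player to the equilibrium of a strongly benign game. Its
proof analyzes inexact gradient descent on a Moreau envelope and then tracks the
phases of the method. We give a one-page proof that needs only the expansion of
a square and the fact that a convex set contains its midpoints. The class of
games, the step size, the burn-in time and all constants are the original ones.
The printed pseudocode has to be repaired in three places, and we show by
example that the theorem is false if any one of these repairs is left out.
\end{abstract}

\section{Introduction}
In this work, we revisit the question of how $n$ players can learn an
equilibrium without ever violating a constraint that they share. In the
\emph{online feasible point method} (online FPM) of \citet{SHES}, each player
announces a \emph{desired set} that contains its next action, and the product of
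these sets is kept feasible. The players take turns in moving their sets, and a
common criterion tells them when to halve the sets. The main theorem of
\citet[Theorem~4.2]{SHES} concerns \emph{strongly benign} generalized Nash
equilibrium problems (GNEP). It states that, over $T$ rounds, the iterates
approach a neighborhood of the equilibrium of radius $O(1/\sqrt T)$ at a
geometric rate. We contribute the following.
\begin{enumerate}
\itemsep0em
\item We give a short proof of this bound (Theorem~\ref{thm:conv}). It rests on
two elementary facts. A gradient step contracts the distance to a small ball
around the equilibrium, and halving the desired sets makes room for a long step.
\item We specify the algorithm to which the bound applies. For the pseudocode
read literally the bound is false, so some repair is unavoidable. We state our
repairs in Section~\ref{sec:alg}. The proof also covers every other repair that
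is feasible and has the step sizes asserted in the original proof.
\end{enumerate}

\paragraph{Related Work.}
Games with coupled constraints go back to \citet{Debreu} and \citet{Rosen}.
Feasibility along the whole trajectory has recently been obtained by
\citet{MLP} for different, continuous-time dynamics. For the online FPM we know
of no analysis other than that of \citet{SHES}, to whom the model, the method and
the statement of the theorem are due. Like them, we count progress only in the
rounds in which a player moves its set. Everything we say about their text refers
to the arXiv version.

Both of our ingredients have classical antecedents. Expanding the squared
distance to the solution under an angle condition is how \citet{Shor} and
\citet{Goffin} analyze the subgradient method. Subtracting a tolerance level, and
arguing separately above and below it, appears for instance in
\citet[Theorem~1]{JM}. That a scaled copy of a convex set has room to move inside
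that set is used by \citet[Observation~2]{FKM}. We prove the versions that we
need, and use no result from any of these papers.

\paragraph{Outline.}
Section~\ref{sec:gnep} recalls the class of games and Section~\ref{sec:alg} the
method. Section~\ref{sec:main} states the guarantees and compares the two
analyses, and Section~\ref{sec:disc} discusses variants. The counterexamples are
in Appendix~\ref{app:ex} and the proofs in Appendices~\ref{app:feas}
and~\ref{app:conv}. The proofs do not depend on the counterexamples.

\paragraph{Notation.}
Subscripts count rounds, the superscript $(i)$ refers to player
$i\in[n]=\{1,\dots,n\}$, and $(-i)$ refers to the remaining players. Norms are
Euclidean, $a_+=\max(a,0)$, and
$\dist(A,B)=\min_{a\in A,\,b\in B}\norm{a-b}$. For a set $A$ and a point $x$ we
write $\frac12(A+x)=\{\frac12(a+x):a\in A\}$.

\section{Generalized Nash Equilibrium Problem}\label{sec:gnep}
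Player $i$ chooses $x^{(i)}\in\RR^{d^{(i)}}$ and has the loss
$\nu^{(i)}(x^{(i)},x^{(-i)})$. The joint action $x$ must lie in a set $\fC$, so
the actions available to player $i$ form the slice
$\cX^{(i)}(x^{(-i)})=\{y:(y,x^{(-i)})\in\fC\}$. A point of $\fC$ at which every
player minimizes its loss over its slice is a \emph{generalized Nash equilibrium}
(GNE). We write $g^{(i)}(x)=\nabla_{x^{(i)}}\nu^{(i)}(x)$.

\begin{assumption}\label{ass}
The set $\fC$ is non-empty, compact and convex, with diameter $D$. Each loss is
continuous in the actions of the opponents. In the player's own action it is
differentiable, $\mu$-strongly convex and $L$-smooth. Finally,
$\norm{g^{(i)}(x)}\le G$ for all $x\in\fC$ and $i\in[n]$.
\end{assumption}

This is Assumption~2.1 of \citet{SHES}, together with the smoothness imposed in
their Section~4.

\paragraph{Strongly Benign GNEP.}
For $\phi>0$, let $D_{\min}=D_{\min}(\phi)$ be the largest $\alpha$ such that
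\begin{equation}\label{eq:dmin}
 y-\alpha\frac{g^{(i)}(x)}{\norm{g^{(i)}(x)}}\in\cX^{(i)}(x^{(-i)})
\end{equation}
for all $i\in[n]$, $x\in\fC$ and $y\in\cX^{(i)}(x^{(-i)})$ with
$\norm{y-x^{(i)}}\le\phi$. A zero gradient is normalized to zero.

\begin{definition}[\citealp{SHES}, Definition 2.2]\label{def:sb}
Let $\phi,\delta>0$. A GNEP is \emph{$(\phi,\delta)$-strongly benign} if it has a
unique GNE $u$, this GNE lies in $\relint\fC$, and for all $i\in[n]$ and
$x\in\fC$:
\begin{enumerate}
\itemsep0em
\item $g^{(i)}(u^{(i)},x^{(-i)})=0$;
\item $\dprod{g^{(i)}(x),x^{(i)}-u^{(i)}}\ge
\delta\norm{g^{(i)}(x)}\,\norm{x^{(i)}-u^{(i)}}$ (the angular condition);
\item $D_{\min}(\phi)>0$.
\end{enumerate}
\end{definition}

Condition~1 and strong convexity give
$\dprod{g^{(i)}(x),x^{(i)}-u^{(i)}}\ge\mu\norm{x^{(i)}-u^{(i)}}^2$. As in
Section~2.2 of \citet{SHES}, the Cauchy--Schwarz inequality then yields
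\begin{equation}\label{eq:growth}
 \mu\norm{x^{(i)}-u^{(i)}}\le\norm{g^{(i)}(x)}\le G\qquad\text{for all }x\in\fC .
\end{equation}
We exclude the trivial case $D=0$. Then $\delta\le1$ and $\mu\le L$.

\section{Online Feasible Point Method: Algorithm}\label{sec:alg}
\subsection{The Method with Alternating Coordination}
In round $t$, player $i$ holds an iterate $x_t^{(i)}$ and a compact convex
desired set $\cS_t^{(i)}$. We call $\cS_t=\prod_i\cS_t^{(i)}$ the \emph{box}, and
we call $t$ a \emph{turn} of player $i$ if $t\bmod n=i-1$. With
$g_t^{(i)}=g^{(i)}(x_t)$, the largest admissible steps for the iterate and for
the set are
\[
 \bar\eta_t^{(i)}=\sup\{s\ge0:x_t^{(i)}-sg_t^{(i)}\in\cS_t^{(i)}\},\qquad
 \iota_t^{(i)}=\sup\{s\ge0:(\cS_t^{(i)}-sg_t^{(i)})\times\cS_t^{(-i)}\subseteq\fC\}.
\]
The rounds are grouped into phases. Phase $k$ begins in round
$p_{\rm start}(k)$, with $p_{\rm start}(1)=1$, and ends as soon as
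\begin{equation}\label{TC}
 \max_{j\in[n]}\dist(\cS_{t-j},\cS_{t-j+1})\le\frac{D}{\sqrt T}
 \qquad\text{or}\qquad t-p_{\rm start}(k)\ge2^k. \tag{TC}
\end{equation}
The first clause is defined for $t>n$. How it is treated earlier will not matter.

\begin{method}[Online FPM with step size $\eta$]\label{alg}
Start from $\cS_1\subseteq\fC$ and $x_1\in\relint\cS_1$. In round $t=1,\dots,T$,
every player $i$ does the following.
\begin{enumerate}
\itemsep0em
\item Play $x_t^{(i)}$ and observe $g_t^{(i)}$.
\item Set $x_{t+1}^{(i)}=x_t^{(i)}-s_t^{(i)}g_t^{(i)}$, where
\begin{align*}
 s_t^{(i)}&=\min(\eta,\iota_t^{(i)}), &
 \tilde\cS_{t+1}^{(i)}&=\cS_t^{(i)}-s_t^{(i)}g_t^{(i)} &&\text{if $t$ is a turn of $i$,}\\
 s_t^{(i)}&=\min(\eta,\bar\eta_t^{(i)}/2), &
 \tilde\cS_{t+1}^{(i)}&=\cS_t^{(i)} &&\text{otherwise.}
\end{align*}
\item If \eqref{TC} holds, halve the set,
$\cS_{t+1}^{(i)}=\frac12(\tilde\cS_{t+1}^{(i)}+x_{t+1}^{(i)})$, and begin a new
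phase. Otherwise let $\cS_{t+1}^{(i)}=\tilde\cS_{t+1}^{(i)}$. Announce
$\cS_{t+1}^{(i)}$.
\end{enumerate}
\end{method}

\subsection{Relation to the Printed Pseudocode}
The translation of the set is printed in \citet{SHES} with a plus sign. This is a
misprint, since their feasibility proof moves set and iterate by the same vector.
Apart from that, Algorithm~\ref{alg} differs from their pseudocode in three
places.
\begin{description}
\itemsep0em
\item[(R1)] \emph{Halving follows the update and does not replace it.} In the
printed version nobody plays or moves while \eqref{TC} holds. With the step size
of the theorem, \eqref{TC} holds in every round $t>n$, so the iterates would
freeze.
\item[(R2)] \emph{The cap $\iota_t^{(i)}$ is measured along the gradient.} This
is how the original text describes the cap and how its proofs use it. The printed
formula is instead the Euclidean distance from a face of the box to the boundary
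of $\fC$.
\item[(R3)] \emph{Sets are halved about the iterate.} The printed version leaves
the rule open. It asks only that the diameter be halved and that the iterate stay
in the relative interior.
\end{description}
Appendix~\ref{app:ex} shows that the convergence bound fails when any one of
(R1)--(R3) is undone.

\section{Online Feasible Point Method: Feasibility and Convergence}\label{sec:main}
We first record that the method never violates the constraint. The proof, in
Appendix~\ref{app:feas}, is the same induction as in \citet{SHES}.

\begin{theorem}[Feasibility]\label{thm:feas}
Under Algorithm~\ref{alg}, $x_t\in\relint\cS_t$ and $\cS_t\subseteq\fC$ in every
round.
\end{theorem}

The main result is the convergence bound, with the original constants.

\begin{theorem}[Convergence]\label{thm:conv}
Consider a $(\phi,\delta)$-strongly benign GNEP that satisfies
Assumption~\ref{ass}, and let
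\[
 \eta=\min\Big(\frac{D}{G\sqrt T},\frac\delta L\Big),\qquad
 t_0=\max\bigg(\frac{4D}{\phi}+1,\;\Big(\frac{D}{2D_{\min}}\Big)^2,\;
 \Big(\frac{DL}{2G\delta}\Big)^2\bigg).
\]
The iterates of Algorithm~\ref{alg} satisfy, for every $i\in[n]$ and
$t_0\le t\le T$,
\begin{equation}\label{eq:main}
 \norm{x_t^{(i)}-u^{(i)}}\le
 \Xi\,\norm{x_1^{(i)}-u^{(i)}}\Big(1-\frac{\mu\delta D}{4G\sqrt T}\Big)^{\frac{t+1}{n}}
 +\frac{2D}{\delta\sqrt T},
 \qquad \Xi=\Big(1-\frac{\mu\delta D}{4G\sqrt T}\Big)^{-\frac{t_0}{n}} .
\end{equation}
More generally, \eqref{eq:main} holds for every sequence $x_1,\dots,x_T\in\fC$
with $x_{t+1}^{(i)}=x_t^{(i)}-s_t^{(i)}g^{(i)}(x_t)$, $0\le s_t^{(i)}\le\eta$, and
\begin{equation}\label{P}
 s_t^{(i)}\ge\frac{D}{4G\sqrt T}\qquad
 \text{whenever $t\ge t_0+n$ is a turn of player $i$.}\tag{P}
\end{equation}
\end{theorem}

The complete proof is in Appendix~\ref{app:conv}. The last part of the theorem
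makes the result independent of our particular repairs. The original proof
asserts that $s_t^{(i)}=\eta$ at every turn $t\ge t_0$. Since
$\eta\ge D/(2G\sqrt T)$ for $T\ge t_0$, every version of the method for which
this assertion is correct satisfies \eqref{P}.

\subsection{Comparison to the Original Analysis}
To measure the progress of one step, \citet[Appendix~C]{SHES} replace
$2\delta^{-1}\norm{\cdot-u^{(i)}}$ by its Moreau envelope. They import the
smoothness of the envelope, compute its closed form and its approximation error,
and prove an inexact descent lemma in two regimes. That lemma has a step size
condition that depends on the iterate, which a corollary verifies from the
smoothness of the losses. We work with the distance to the ball of radius
$D/(\delta\sqrt T)$ around $u^{(i)}$. One expansion of a square shows that this
distance contracts (Lemma~\ref{lem:step}), and this replaces all of the above.

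To show that steps are long, the original proof counts phases until the sets have
diameter at most $\phi$. It then checks that the translated set lies in the slice
through the current iterate. That check does not suffice, because the whole box
must stay feasible (see Example~\ref{ex:r3}). We observe instead that a freshly
halved box can follow any feasible move of the iterate halfway
(Lemma~\ref{lem:room}). No diameters or phase lengths are estimated, and
\eqref{eq:dmin} is used only for $y=x^{(i)}$.

\section{Discussion and Future Work}\label{sec:disc}
\paragraph{Arbitrary Halving Rules.}
The informal description of $D_{\min}$ in \citet{SHES} can be read as asking for
more than \eqref{eq:dmin}: that every $y\in\fC$ with $\norm{y-x}\le\phi$ stays
feasible when its $i$th block is moved by $D_{\min}$ in the direction
$-g^{(i)}(x)$. Under that reading (R3) can be dropped. Indeed, \eqref{TC} still
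holds in all rounds after the $n$th, so at least $4D/\phi$ halvings precede any
round $t\ge t_0+n$. The box then contains $x_t$ and has diameter at most
$2^{-4D/\phi}D\le\phi$. Hence $\iota_t^{(i)}\ge D_{\min}/G$, which gives
\eqref{P}.

\paragraph{Halving on Demand.}
Criterion \eqref{TC} shrinks the sets much faster than the proof requires. It can
be replaced by any common rule, provided that the players also halve their sets
about $x_t$, just before Step~2, whenever the player whose turn it is reports
$\iota_t^{(i)}<\eta$. After this halving, Lemma~\ref{lem:room} gives
$\iota_t^{(i)}\ge D_{\min}/(2G)$, and \eqref{P} follows. Such a variant can keep
the sets large. We leave open how much is gained from the steps between turns.

\paragraph{Benign GNEP.}
In the wider class of benign GNEP, the lower bound in \eqref{eq:growth} is
assumed, with a constant $\Delta$ in place of $\mu$. Our proof uses strong
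convexity only through \eqref{eq:growth}, and smoothness only to see that the
base of the powers in \eqref{eq:main} is positive. Whenever that base is
positive, Theorem~\ref{thm:conv} therefore holds for benign GNEP, with $(\mu,L)$
replaced by $(\Delta,G/\epsilon)$ for any $\epsilon>0$. The appendix of
\citet{SHES} states a variant with $2G$ in place of $4G$ and an additional term
$2\epsilon/\delta$. We obtain that variant for $T\ge(D/D_{\min})^2$, by taking
$h=D/(2G\sqrt T)$ and $R=\epsilon$ in Appendix~\ref{app:final}.

\appendix

\section{Examples}\label{app:ex}
This appendix serves only to justify (R1)--(R3). One family of games does so for
all three.

\subsection{A Strongly Benign GNEP}
Given $T$, let $\varepsilon=2^{-T-2}$. Two players choose $a,b\in\RR^2$. In this
appendix, subscripts on $a$ and $b$ denote coordinates. Let
\[
 \fC=\big\{(a,b)\in[-1,1]^4:\ \varepsilon(2a_1-a_2-1)\le1-b_2,\ \
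 \varepsilon(2b_1-b_2-1)\le1-a_2\big\}.
\]
Let $\kappa:\RR\to[1,3]$ be continuous, equal to $3$ on
$(-\infty,1-3\varepsilon]$ and equal to $1$ on $[1-2\varepsilon,\infty)$. The
losses are $\frac12(a_1^2+\kappa(b_2)a_2^2)$ and
$\frac12(b_1^2+\kappa(a_2)b_2^2)$. Assumption~\ref{ass} holds with $\mu=1$, $L=3$
and $G=D=4$.

By symmetry, it suffices to check Definition~\ref{def:sb} for the first player,
whose gradient is $g=(a_1,\kappa(b_2)a_2)$. Its slice through a feasible point
$(a,b)$ is a rectangle $[-1,1]\times[-1,\beta]$, with
$1-2\varepsilon\le\beta\le1$, cut by the slanted constraint
$2a_1-a_2\le1+(1-b_2)/\varepsilon$. Every such slice contains $0$, so the only
GNE is the interior point $u=0$. Condition~1 is clear, and Condition~2 holds with
$\delta=1/3$ because $\dprod{g,a}\ge\norm a^2\ge\frac13\norm g\norm a$.

For Condition~3, note that the slanted constraint is redundant if
$b_2\le1-2\varepsilon$, and that $g=a$ otherwise. The slice is therefore
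described by inequalities $\dprod{w,\cdot}\le c$ with $\norm w=1$ and $c\ge2/5$,
for each of which $\dprod{w,a}>0$ implies $\dprod{w,g}>0$. Let $y$ lie in the
slice, with $\norm{y-a}\le1/5$, and let $y'=y-g/(5\norm g)$. If $\dprod{w,a}>0$,
then $\dprod{w,y'}\le\dprod{w,y}\le c$. Otherwise
$\dprod{w,y'}\le\norm{y'-a}\le2/5\le c$. Thus $D_{\min}(1/5)\ge1/5$.

The game is $(1/5,1/3)$-strongly benign, with $t_0\le100$. At $t=T\ge100$, the
right side of \eqref{eq:main} is at most
\[
 \sqrt2\,\Big(1-\frac1{12\sqrt T}\Big)^{(T-99)/2}+\frac{24}{\sqrt T},
\]
which tends to $0$ as $T\to\infty$.

\subsection{Failure of Convergence without the Repairs}
Let $p=(1,1)$, so that $(p,p)$ lies on the boundary of $\fC$. In each example we
undo one repair and find that $x_T^{(1)}$ stays bounded away from $0$. Hence
\eqref{eq:main} fails for large $T$.

\begin{example}[Without (R1)]
Start at $x_1=(p/2,p/2)$. Consecutive boxes are at distance at most
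$\eta G\le D/\sqrt T$, so \eqref{TC} holds for all $t\ge3$. At most two updates
are made, and $\norm{x_T^{(1)}-p/2}\le8/\sqrt T$.
\end{example}

\begin{example}[Without (R2)]
Start with both sets within $8^{-T}$ of $p$. If both sets are within $\rho$ of
$p$, the printed cap is at most $\sqrt2\rho$. One round later they are within
$(1+4\sqrt2)\rho\le7\rho$ of $p$. Thus $\norm{x_T^{(1)}-p}\le(7/8)^T$. If both
initial sets equal $\{p\}$, nothing moves at all, so \eqref{eq:main} also fails
for the pseudocode exactly as printed.
\end{example}

\begin{example}[Without (R3)]\label{ex:r3}
Let both initial sets be the segment from $0$ to $p$, and let both iterates be
$(1-3\varepsilon)p$. Halve each segment by keeping the half that contains $p$.
Since $3\varepsilon<2^{-T}$, the initial iterate stays in the relative interior
for $T$ halvings. Both gradients equal $g=(1-3\varepsilon)(1,3)$. This vector is
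not parallel to the segments, so $\bar\eta_t^{(i)}=0$. The box contains $(p,p)$,
while $(p-sg,p)$ and $(p,p-sg)$ violate a slanted constraint for every $s>0$. So
$\iota_t^{(i)}=0$ as well, and the iterates never move.
\end{example}

\section{Feasibility of the Online FPM: Proof}\label{app:feas}
\begin{proof}[Proof of Theorem~\ref{thm:feas}]
Suppose that the claim holds in round $t$. Since $\fC$ is closed and convex, the
steps admitted in the definition of $\iota_t^{(i)}$ form a closed interval
containing $0$. Only one set moves, so $\tilde\cS_{t+1}\subseteq\fC$. The player
who moves its set translates its iterate along with it. Every other player goes
at most halfway from a relative interior point of its convex set to a point of
that set. Hence $x_{t+1}\in\relint\tilde\cS_{t+1}$. Halving about $x_{t+1}$
preserves both properties.
\end{proof}

\section{Convergence of the Online FPM: Proofs}\label{app:conv}
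\subsection{Technical Results}
The first lemma shows that a short step contracts the distance to a ball.

\begin{lemma}\label{lem:step}
Let $\delta\in(0,1]$, $\mu,R>0$ and $s\ge0$. If the vectors $z,g$ satisfy
$\dprod{g,z}\ge\delta\norm g\norm z$, $\norm g\ge\mu\norm z$ and
$s\norm g\le\delta R$, then
\[
 \big(\norm{z-sg}-R\big)_+\le(1-\delta\mu s)\big(\norm z-R\big)_+ .
\]
\end{lemma}
\begin{proof}
Write $r=\norm z$ and $\ell=s\norm g$, so that $\mu sr\le\ell\le\delta R$.
Expanding the square gives
\[
 \norm{z-sg}^2\le r^2-2\delta\ell r+\ell^2\le r^2-2\delta\ell r+\delta\ell R .
\]
For fixed $\ell$, the right side is convex in $r$, and it is at most $R^2$ at
$r=0$ and at $r=R$. So if $r\le R$, both sides of the claim are zero. If $r>R$,
then $\delta\mu s\le\ell/r<1$ and
\[
 \norm{z-sg}\le\frac{r^2+\norm{z-sg}^2}{2r}
 \le r-\frac{\delta\ell}{r}(r-R)\le R+(1-\delta\mu s)(r-R).\qedhere
\]
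\end{proof}

The second lemma shows that a halved box has room to move.

\begin{lemma}\label{lem:room}
If $x_t\in\fC$ and $\cS_t\subseteq\frac12(\fC+x_t)$, then
$\iota_t^{(i)}\ge D_{\min}/(2G)$ for every $i\in[n]$.
\end{lemma}
\begin{proof}
Let $s=D_{\min}/(2G)$. Since $2s\norm{g_t^{(i)}}\le D_{\min}$, the point
$x'=(x_t^{(i)}-2sg_t^{(i)},x_t^{(-i)})$ lies in $\fC$ by \eqref{eq:dmin} and
convexity. Therefore
$(\cS_t^{(i)}-sg_t^{(i)})\times\cS_t^{(-i)}\subseteq\frac12(\fC+x')\subseteq\fC$.
\end{proof}

\subsection{Convergence Result}\label{app:final}
\begin{proof}[Proof of Theorem~\ref{thm:conv}]
We may assume that $T\ge t_0$. Set
\[
 h=\frac{D}{4G\sqrt T},\qquad q=\delta\mu h,\qquad R=\frac{D}{\delta\sqrt T}.
\]
The last two terms in the definition of $t_0$ give $h\le D_{\min}/(2G)$ and
$h\le\delta/(2L)$. In particular, $h\le\eta$ and $q\le1/2$. Also,
$\eta G\le D/\sqrt T=\delta R$.

\emph{Step 1: Algorithm~\ref{alg} satisfies \eqref{P}.}
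The point $x_{t+1}$ lies both in $\cS_{t+1}$ and in $\tilde\cS_{t+1}$, which is a
translate of $\cS_t$ by a vector of length at most $\eta G$. Thus
$\dist(\cS_t,\cS_{t+1})\le D/\sqrt T$ for all $t$, and \eqref{TC} holds in every
round after the $n$th. Every round $t\ge t_0+n>n+1$ therefore starts with
$\cS_t=\frac12(\tilde\cS_t+x_t)\subseteq\frac12(\fC+x_t)$. By
Lemma~\ref{lem:room}, $\min(\eta,\iota_t^{(i)})\ge h$, which is \eqref{P}.

\emph{Step 2: \eqref{P} implies \eqref{eq:main}.}
Fix $i$ and $t$, and write $r_\tau=\norm{x_\tau^{(i)}-u^{(i)}}$ and
$m=(t+1-t_0)/n$. Let $N$ be the number of turns $\tau$ of player $i$ with
$t_0+n\le\tau<t$. Any $n$ consecutive rounds contain such a player's turn, so
\[
 N\ge\Big\lfloor\frac{t-\lceil t_0\rceil-n}{n}\Big\rfloor\ge\frac{t-t_0}{n}-2\ge m-3 .
\]
By the angular condition and \eqref{eq:growth}, Lemma~\ref{lem:step} applies in
every round $\tau$, with $z=x_\tau^{(i)}-u^{(i)}$. Hence $(r_\tau-R)_+$ never
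increases, and at each of the $N$ turns it is multiplied by at most $1-q$.
Bernoulli's inequality gives $(1-q)^m\ge(1-q)^{N+3}\ge(1-q)^N-3q$. Consequently,
\[
 r_t\le(1-q)^Nr_1+R\le(1-q)^mr_1+3qr_1+R .
\]
Finally, $\mu r_1\le G$ by \eqref{eq:growth}, so $3qr_1\le3\delta hG\le R$. Thus
$r_t\le(1-q)^mr_1+2R$, which is \eqref{eq:main}.
\end{proof}

\end{document}
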